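# Finding the Exact MCD-Estimator with High Probability in Smoothed Linear Time for Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Minimum Covariance Determinant estimator (MCD) is based on those $h>N/2$ out of $N$ points in $\mathbb R^d$ whose covariance matrix has the smallest determinant. Bernholt and Fischer compute it in time $O(N^{d(d+3)/2+1})$. We show that a little noise in the data removes the dimension from the exponent.

Fix $d\ge2$. An adversary places $N$ points, at least $\max\{h,0.51N\}$ of them in the unit ball. Every point then receives independent Gaussian noise of standard deviation $\sigma\in[N^{-c},1]$, where $c>0$ depends on $d$. We give a deterministic real RAM algorithm which returns an exactly optimal subset with probability at least $1-\exp(-N^c)$. Its expected running time is $O(d^2N)+o(N)$. A variant never errs on points in general position. It has the same expected time on samples from sufficiently smooth populations with a nondegenerate optimum, such as normal and $t$-distributions.

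**Keywords:** Computational statistics, robust estimation, exact algorithms, smoothed analysis

## 1 Introduction

A few outliers suffice to ruin the sample mean and the sample covariance matrix. A standard remedy is Rousseeuw's MCD-estimator [11], which computes both quantities from the most concentrated majority of the data. Its asymptotic theory [3] concerns the global optimum of a combinatorial problem. In practice that optimum is replaced by the result of a heuristic such as FAST-MCD [12]; see [8] for a survey.

Let $x_1,\dots,x_N\in\mathbb R^d$. For a subset $S$ of $h$ of these points put

$$\mu_S=\frac1h\sum_{x\in S}x,\qquad C(S)=\frac1h\sum_{x\in S}(x-\mu_S)(x-\mu_S)^T,\qquad \det(S)=\det C(S).$$

**Definition 1.1 (MCD)** *Given the points and an integer $h$ with $N/2<h\le N$, find an $h$-element subset $S$ that minimizes $\det(S)$. Such a subset is called* optimal.

Bernholt and Fischer [2] proved that the problem is NP-hard when $d$ varies. For fixed $d$ they solved it in time $O(N^{v+1})$, where $v=d(d+3)/2$. This is $N^6$ in the plane and $N^{10}$ in space. As far as we know, the exponent grows with $d$ in every published time bound for the exact problem.

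Statistical data carry measurement errors. This suggests the smoothed model of Spielman and Teng [13], in which

$$x_i=x_i^0+\sigma\gamma_i \tag{1}$$

with arbitrary centers $x_i^0$ and independent standard normal vectors $\gamma_i$. To fix the scale we require that at least $\max\{h,0.51N\}$ centers lie in the unit ball. The others may be anywhere.

We prove that for fixed $d\ge2$ and $N^{-c}\le\sigma\le1$, with $c=c(d)>0$, an optimal subset is found with probability at least $1-\exp(-N^c)$ in expected time

$$O(d^2N)+O_d\big(N^{1-1/(4d)}\big). \tag{2}$$

The constant in the first term is absolute. Asymptotically, the exact MCD therefore costs about as much as the textbook computation of the ordinary covariance matrix. The algorithm knows neither $\sigma$ nor the centers. The result extends to other smooth models (Theorem 4.2 and Corollary 4.3). For smooth populations with a nondegenerate optimum we also remove the error probability (Theorem 5.2). Time is counted on a real RAM which can round to integers of $O(\log N)$ bits. The constant in the second term of (2) is very large.

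The difficulty is that the optimum need not be isolated. Suppose the centers are evenly spaced on a circle, $\sigma$ is small and $h\approx N/2$. Then a half circle beats the rotationally symmetric solution. A continuum of ellipsoids is almost optimal, and random fluctuations decide among them. Our main lemma says that, whatever the centers are, the expected number of competitors is small *at every scale*. To prove it we open a narrow gap in the data along the surface of a nearly optimal ellipsoid. This moves the optimum close to that ellipsoid and hardly changes the likelihood of the sample.

Several ingredients have precedents. Gaps between winners and losers underlie the isolation lemma [10] and the smoothed analysis of Beier and Vöcking [1]. Perturbations that barely change a distribution are used for anti-concentration in [4]. Counting nearly optimal cells scale by scale is the method of [6] for Brownian motion. Branch and bound in the parameter space was used in [9] to approximate trimmed regression, and the value of high-order bounds in such searches is known from [5].

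The next section turns MCD into a minimization over a bounded set of $v-1$ real parameters.

## 2 MCD and Trimmed Sums

Fix $d\ge2$. We assume *general position*: no nonzero polynomial of degree at most two vanishes at $v+1$ of the points. For independent points with densities this holds almost surely. We also assume that $N$ exceeds a constant depending on $d$. Smaller inputs are given to the algorithm of [2]. In particular $h>v$, so every $C(S)$ is nonsingular.

A *parameter* is a pair $\theta=(\mu,A)$, where $\mu\in\mathbb R^d$ and $A$ is upper triangular with positive diagonal and determinant 1. Its $v-1$ coordinates are the entries of $\mu$ and the upper triangular entries of $A$ other than $A_{dd}$. Distances between parameters are taken in the maximum norm. For $\xi=(\theta,t)$ put

$$q_\theta(x)=|A(x-\mu)|^2,\qquad f_\xi(x)=t-q_\theta(x),\qquad \Phi(\xi)=ht-\sum_{i=1}^N f_\xi^+(x_i),$$

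where $f^+=\max\{f,0\}$. For $t>0$ the ellipsoid $E(\xi)=\{q_\theta\le t\}$ has the volume of a ball of radius $\sqrt t$.

Let $\hat t(\theta)$ be the $h$-th smallest of the numbers $q_\theta(x_i)$, and let $G(\theta)$ be the sum of the $h$ smallest. Put $\mathrm{val}(S)=hd\,\det(S)^{1/d}$ and $G^*=\min_S\mathrm{val}(S)$. The following facts are well known, compare [7, 12].

**Lemma 2.1** *(a) $G(\theta)=\max_t\Phi(\theta,t)=\Phi(\theta,\hat t(\theta))$.*

*(b) $G(\theta)\ge G^*$ for all $\theta$. Let $S$ be optimal, and define $\theta_S$ by $\mu=\mu_S$ and $A^TA=\det(S)^{1/d}C(S)^{-1}$. Then $G(\theta_S)=G^*$, and $S$ consists of $h$ points with the smallest values of $q_{\theta_S}$.*

**Proof.** Every $h$-subset $S$ satisfies $\Phi(\theta,t)\le ht-\sum_S(t-q_\theta)=\sum_Sq_\theta$. Equality holds if $S$ carries the $h$ smallest values and $t=\hat t(\theta)$. This gives (a). By the inequality of arithmetic and geometric means,

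$$\sum_Sq_\theta=h\operatorname{tr}\big(AC(S)A^T\big)+h|A(\mu-\mu_S)|^2\ge\mathrm{val}(S),$$

with equality at $\theta_S$. This gives (b). $\square$

A subset of a point set is *separable* if some nonzero polynomial of degree at most two is nonpositive on the subset and nonnegative on the remaining points. The next lemma is the enumeration of [2].

**Lemma 2.2** *For $n$ points in general position, all separable subsets can be listed in time $O(n^{v+1})$.*

**Proof.** For $n\le v$ list all subsets. Otherwise the polynomials that separate a given subset form, with zero, a pointed cone in a space of dimension $v+1$. An extreme ray of this cone vanishes at exactly $v$ points, and these determine it up to a factor. So it suffices to try all $v$-tuples, both signs and all $2^v$ ways of assigning the tuple. $\square$

Optimal subsets are separable by Lemma 2.1. Applying Lemma 2.2 to all $N$ points gives the algorithm of [2], which we call the *exhaustive algorithm*.

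We now fix the scales; Table 1 in the appendix lists them. Let $D=10dv$. Let $W$, $\Lambda$ and $1/b$ be the smallest powers of two that are at least $N^{1/D}$, $N^\eta$ and $N^{1/(2d)}$, respectively. We write $O^*(y)$ for a quantity of absolute value at most $\Lambda^Cy$, where $C$ depends only on $d$, and not on $\eta$. This notation absorbs constants and powers of $\log N$. Only finitely many exponents $C$ will occur. The rational constant $\eta=\eta(d)>0$ is chosen last, so small that $\Lambda^C\le W^{1/8}$ for all of them.

**Definition 2.3** *Cut $[-W,W]^d$ into* boxes *of side $b$. The sample is* spread *if at least $\max\{h,\,N/2+N/\Lambda\}$ points have norm at most $\Lambda$, and no box contains more than $2\Lambda Nb^d$ points.*

**Lemma 2.4** *There are powers $R,R'$ of $\Lambda$, with integer exponents depending only on $d$, with the following property. Let $\Theta$ be the set of parameters whose coordinates lie in $[-R,R]$ and whose diagonal coordinates are at least $1/R$. If the sample is spread, then $\theta_S\in\Theta$ for every optimal $S$, and $3/R'\le\hat t(\theta)\le R'/2$ for all $\theta\in\Theta$.*

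**Proof.** Put $w=\Lambda^{-d-2}$, and intersect the ball $\{|x|\le\Lambda\}$ with any slab of width $w$. The boxes that meet the intersection have total volume at most $2w(3\Lambda)^{d-1}$. They therefore contain at most $N/(2\Lambda)$ points.

Every $h$-subset has at least $N/\Lambda$ points in the ball. Hence it has at least $N/(2\Lambda)$ points outside any slab of width $w$. It follows that all eigenvalues of every $C(S)$ are at least $w^2/(8\Lambda)$.

Some $h$-subset lies in the ball, so an optimal $S$ has $\det(S)\le\Lambda^{2d}$. Thus both $C(S)$ and its inverse have norm $O^*(1)$. Moreover,

$$(N/\Lambda)\big((|\mu_S|-\Lambda)^+\big)^2\le h\operatorname{tr}C(S),$$

so $|\mu_S|=O^*(1)$. This determines $R$.

Choose $R'\ge12/w^2$ such that $q_\theta\le R'/2$ on the ball for all $\theta\in\Theta$. Then $\hat t(\theta)\le R'/2$. The ellipsoid $E(\theta,\hat t(\theta))$ contains $h$ points and lies in a slab of width $2\hat t(\theta)^{1/2}$. Hence $\hat t(\theta)\ge w^2/4$. $\square$

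Put $\Xi=\Theta\times[1/R',R']$. All ellipsoids $E(\xi)$ with $\xi\in\Xi$ lie in one ball $K$ of radius $O^*(1)$ about the origin. On $\Theta\times2K$ the derivatives of $q_\theta(x)$ up to order $D+1$ are $O^*(1)$. Fix $J\ge2$ with $J=O^*(1)$ and

$$|q_\theta(x)-q_{\theta'}(x)|\le J|\theta-\theta'|\qquad(\theta,\theta'\in\Theta,\ x\in K). \tag{3}$$

Then $\xi\mapsto f_\xi^+(x)$ is $(J+1)$-Lipschitz on $\Xi$ for every $x\in\mathbb R^d$. For a spread sample $\hat t$ is $J$-Lipschitz on $\Theta$, as one sees by applying (3) to the $h$ points with the smallest values.

## 3 A Search Algorithm for Fixed Dimension

Tile $\Theta$ by $O^*(W^{2(v-1)})$ *initial cubes* of side $W^{-2}$. A *cube* is any set of side $r\ge1/(2N)$ that arises from them by repeatedly halving all sides. The center of a cube $Q$ is denoted by $\theta_Q$.

A *cell* is a pair $(Q,t)$, where $t\in[2/R',R'/2]$ is a multiple of the side $r$ of $Q$. There are $N^{O(1)}$ cells, and they do not depend on the data. With a cell we associate the interval and the *shell*

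$$I=[t-Jr,\ t+Jr],\qquad Z=\{x:|q_{\theta_Q}(x)-t|\le2Jr\}.$$

A point outside $Z$ is *inner* if $q_{\theta_Q}(x)<t$, and *outer* otherwise. By (3), every $\xi\in Q\times I$ satisfies

$$f_\xi>0\text{ at inner points},\qquad f_\xi<0\text{ at outer points},\qquad|f_\xi|\le4Jr\text{ on }Z. \tag{4}$$

Let $n$ be the number of data points in $Z$. Let $P$ be the polynomial of degree at most $D$ in each variable that interpolates $\Phi$ on the equally spaced grid of $(D+1)^v$ nodes in $Q\times I$.

For a spread sample, the *cell of $Q$* is $(Q,t_Q)$ with $t_Q=r\lfloor\hat t(\theta_Q)/r\rfloor$. Its interval contains $\hat t(\theta)$ for all $\theta\in Q$. Therefore

$$G(\theta)=\max_{t'\in I}\Phi(\theta,t')\qquad(\theta\in Q). \tag{5}$$

This cell is used to give $Q$ a *key*.

- If $n\le W$, the cube is *terminal*. We list all $h$-subsets that consist of the inner data points and a separable subset of the data points in $Z$. The key is the least value $\mathrm{val}(S)$ among them.
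- Otherwise we compute a number $g_Q$ within $r$ of $\min_{\theta\in Q}\max_{t'\in I}P(\theta,t')$. The key is $g_Q-e_Q$, with the *tolerance*
$$e_Q=r\big\lceil\sqrt{Wn}\,\big\rceil. \tag{6}$$

The algorithm works as follows.

1. Distribute the points to the boxes. For each box store its points and the sums of $1$, $x$ and $xx^T$ over them. If the sample is not spread, run the exhaustive algorithm and stop.
2. Put the initial cubes into a priority queue.
3. Remove a cube $Q$ of smallest key. If it is terminal, output the subset that gave its key and stop. Otherwise, if its side is at most $1/N$, run the exhaustive algorithm and stop. In the remaining case *split* $Q$: insert its $2^{v-1}$ subcubes and repeat Step 3.

The running time is polynomial on every input. Call a non-terminal cube *accurate* if $|g_Q-\min_QG|\le e_Q$.

**Theorem 3.1** *Let the sample be spread.*

*(a) If all non-terminal cubes are accurate, then the output is optimal, and every cube that is split satisfies $\min_QG\le G^*+2e_Q$.*

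*(b) If $Y$ cubes are split and the exhaustive algorithm is not called, the running time is $O(d^2N)+O^*\big((Y+W^{2v})N^{1-1/(2d)}\big)$.*

**Proof.** (a) Let $S$ be optimal. The cubes in the queue always cover $\Theta$, so one of them contains $\theta_S$. If it is non-terminal, its key is at most $G(\theta_S)=G^*$ by accuracy. If it is terminal, then $S$ is on its list by (4) and Lemma 2.1(b), so its key is $G^*$.

Hence every removed cube has key at most $G^*$. For a terminal cube this means that its subset is optimal. For a non-terminal cube it gives $\min_QG\le g_Q+e_Q\le G^*+2e_Q$.

(b) Step 1 takes $O(d^2)$ operations per point, plus $O((W/b)^d)=O(N^{3/4})$ for the boxes. Writing down the final subset takes one more pass over the data.

A *query* asks for the sums of $1$, $x$ and $xx^T$ over the data points in an open or closed ellipsoid $E(\theta,t)$, where $(\theta,t)\in\Xi$. To answer it, inspect the $O^*(\sqrt N)$ boxes that meet $K$. The function $q_\theta$ varies by $O^*(b)$ within each of them. If its value at the center differs from $t$ by more than this bound, the box lies entirely inside or outside, and the stored sums suffice.

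The other boxes are scanned point by point. They have total volume $O^*(b)$, so they contain $O^*(Nb)$ points. A query thus takes time $O^*(N^{1-1/(2d)})$.

Binary search finds $t_Q$ with $O(\log N)$ queries. A constant number of further queries gives $n$, the sums over the inner points, and $P$. For a terminal cube the same scan lists the points of $Z$, and Lemma 2.2 yields the key in additional time $O(W^{v+1})$. Comparisons with $\mathrm{val}(S)$ are made by taking $d$-th powers.

For a non-terminal cube consider the statement $\exists\theta\in Q\ \forall t'\in I:P(\theta,t')\le y$. By quantifier elimination [14] it is equivalent to a fixed Boolean combination of polynomial inequalities in $y$, the coefficients of $P$ and the endpoints of $Q\times I$. It can therefore be decided in constant time. Since $|P|=O^*(N)$ on $Q\times I$, bisection finds $g_Q$ in $O(\log N)$ steps. $\square$

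## 4 The Linear Time Result

**Definition 4.1** *Independent random points $x_1,\dots,x_N$ with densities $p_i\in C^{D+1}(\mathbb R^d)$ are* regular *if the following conditions hold.*

- *(R1) Every $p_i$ and its partial derivatives up to order $D+1$ are bounded by $\Lambda$ in absolute value.*
- *(R2) $|\nabla p_i|\le\Lambda(p_i+e^{-\Lambda})$ for all $i$.*
- *(R3) With probability at least $1-e^{-\Lambda}$, at least $\max\{h,\,N/2+N/\Lambda\}$ points have norm at most $\Lambda$.*

The points need not be identically distributed. Nothing is assumed about uniqueness of the optimum.

**Theorem 4.2** *Fix $d\ge2$. On regular points the algorithm outputs an optimal subset with probability at least $1-\exp(-N^{\eta/2})$, and its expected running time is $O(d^2N)+O_d(N^{1-1/(4d)})$.*

**Corollary 4.3** *These conclusions hold in the following cases.*

*(a) The points follow model (1), at least $\max\{h,0.51N\}$ centers lie in the unit ball, and $N^{-c}\le\sigma\le1$, where $c=\eta/(2(d+D+1))$.*

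*(b) The points are an i.i.d. sample from a fixed distribution, $h\le\alpha N$ for a fixed $\alpha<1$, and $N$ is sufficiently large. The distribution is either the convolution of an arbitrary distribution with a nonsingular normal one, or a finite mixture of nonsingular normal and $t$-distributions.*

**Proof.** (a) The derivatives in (R1) are $O(\sigma^{-d-D-1})=O(\sqrt\Lambda)$. Where $|x-x_i^0|\le\sigma^2\Lambda$ we have $|\nabla p_i|\le\Lambda p_i$. Elsewhere $|x-x_i^0|/\sigma\ge\Lambda^{3/4}$, and so $|\nabla p_i|\le e^{-\Lambda}$. This is (R2). The Gaussian tail bound gives (R3).

(b) A fixed normal density satisfies (R1) and (R2) for large $N$ by the same calculation. So does a $t$-density, whose derivatives and logarithmic gradient are bounded. Both conditions are preserved under translations and mixtures. Finally $\Pr(|x_1|>\Lambda)\to0$, so (R3) follows from Chernoff's bound. $\square$

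If $\sigma$ is known, the exhaustive algorithm can be used whenever $\sigma<N^{-c}$. The expected time is then $O_d(N+\sigma^{-(v+1)/c})$ for all $\sigma\in(0,1]$.

Call a probability *negligible* if it is at most $N^{O(1)}e^{-\Lambda}$. This property survives a union bound over all cells. We use one standard concentration bound.

**Lemma 4.4** *Let $(\varphi_\xi)$ be functions indexed by a subset of $[-N,N]^{O(1)}$, with $|\varphi_\xi-\varphi_{\xi'}|\le N|\xi-\xi'|$ everywhere. Suppose that $|\varphi_\xi|\le\beta$ and $\sum_i\mathbb E\varphi_\xi(x_i)^2\le V$ for all $\xi$, where $\beta\ge N^{-3}$. Except with negligible probability,*

$$\sup_\xi\Big|\sum_i\big(\varphi_\xi(x_i)-\mathbb E\varphi_\xi(x_i)\big)\Big|=O^*(\sqrt V+\beta).$$

**Proof.** For a single $\xi$, Bernstein's inequality bounds the deviation by $O(\sqrt{\Lambda V}+\Lambda\beta)$, except with probability $2e^{-\Lambda}$. Apply this on an $N^{-5}$-net of the index set, which has $N^{O(1)}$ elements. Passing to a nearest net point changes the sum by at most $2N^{-3}$. $\square$

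**Proof of Theorem 4.2.** For a cell let $m=\mathbb En$. Its shell has volume $O^*(r)$, so $m=O^*(Nr)$ by (R1). Except with negligible probability, the following three statements hold.

(i) The sample is spread. This follows from (R3), (R1) and Chernoff's bound.

(ii) Every cell has $|n-m|=O^*(\sqrt m+1)$, by Lemma 4.4. In particular $n>W$ implies $n/2\le m\le2n$, and all cubes of side at most $1/N$ are terminal.

(iii) Every cell has $|\Phi-P|=O^*(r(\sqrt m+1))$ on $Q\times I$. This is proved in Section 4.1.

Assume (i)–(iii). By (5), a non-terminal cube has $|g_Q-\min_QG|=O^*(r\sqrt n)$, so it is accurate. By Theorem 3.1(a) the output is optimal. The exhaustive algorithm is not called.

It remains to count the splits. For a cell $(Q,t)$ with $m\ge W/2$ define two events.

- $\mathcal A(Q,t)$: the sample is spread, $t_Q=t$, and $\min_QG\le G^*+4r\sqrt{Wm}$.
- $\mathcal B(Q,t)$: every minimizer $\theta$ of $G$ on $\Theta$ satisfies $|(\theta,\hat t(\theta))-(\theta_Q,t)|\le2W^2r$.

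Under (i)–(iii), if $Q$ is split then its cell has $m\ge W/2$ and $\mathcal A(Q,t_Q)$ occurs. In Section 4.3 we prove

$$\Pr\mathcal A(Q,t)\le2\Pr\mathcal B(Q,t)+\text{negligible}. \tag{7}$$

For any sample and any side $r$, at most $(4W^2+1)^v$ of the events $\mathcal B(Q,t)$ occur. Indeed, $G$ has a minimizer on $\Theta$, and the points $(\theta_Q,t)$ lie on a grid of mesh $r$.

Sum (7) over all cells. There are $O(\log N)$ possible sides, so the expected number of events $\mathcal A(Q,t)$ that occur is $O^*(W^{2v})=O^*(N^{1/(5d)})$. Theorem 3.1(b) now gives the time bound. The samples that violate (i)–(iii) contribute a negligible probability times a polynomial running time. $\square$

### 4.1 The Interpolation Error Is of the Order of the Noise

**Lemma 4.5** *For regular points and any cell, except with negligible probability, $|\Phi-P|=O^*(r(\sqrt m+1))$ on $Q\times I$.*

**Proof.** Let $\chi$ be the indicator function of the inner region. By (4) we have $f_\xi^+=\chi f_\xi+1_Zf_\xi^+$ for $\xi\in Q\times I$. Hence $\Phi=\Phi_1-\Phi_2$, where

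$$\Phi_1(\theta,t')=ht'-\sum_i(\chi f_\xi)(x_i)+\sum_i\mathbb E(\chi f_\xi)(x_i)-\sum_i\mathbb Ef_\xi^+(x_i),$$

$$\Phi_2(\theta,t')=\sum_i\Big((1_Zf^+_\xi)(x_i)-\mathbb E(1_Zf^+_\xi)(x_i)\Big),$$

and $\xi=(\theta,t')$. Lemma 4.4 with $\beta=4Jr$ and $V=\beta^2m$ gives $|\Phi_2|=O^*(r(\sqrt m+1))$.

The derivatives of $\Phi_1$ up to order $D+1$ are $O^*(N)$. For the first three terms this holds because the inner region lies in $K$. For the last term it follows from (R1) and the substitution

$$\mathbb Ef_\xi^+(x_i)=(t')^{1+d/2}\int_{|z|\le1}(1-|z|^2)\,p_i\big(\mu+\sqrt{t'}A^{-1}z\big)\,dz .$$

So $\Phi_1$ differs from its Taylor polynomial of degree $D$ by $O^*(Nr^{D+1})$ on $Q\times I$. This is $O^*(r)$, since $r^D\le W^{-2D}\le1/N$.

Interpolation reproduces that polynomial. Its operator norm with respect to the supremum norm depends only on $D$ and $v$. The lemma follows. $\square$

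### 4.2 Distant Ellipsoids Share Little Surface

**Lemma 4.6** *Let $\xi_0=((\mu_0,A_0),t)$ and $\xi=((\mu,A),t')$ be distinct elements of $\Xi$. For unit vectors $\omega$ put $F(\omega)=f_\xi(\mu_0+\sqrt tA_0^{-1}\omega)$. For every $\beta>0$ the set $\{\omega:|F(\omega)|\le\beta\}$ has surface measure $O^*\big((\beta/|\xi-\xi_0|)^{1/4}\big)$.*

**Proof.** Let $F^*=\max|F|$. We first show that $|\xi-\xi_0|=O^*(F^*)$. With $U=AA_0^{-1}$ and $\nu=A(\mu-\mu_0)$ we have

$$F(\omega)=\big(t'-|\nu|^2-t|U\omega|^2\big)+2\sqrt t\,\langle U^T\nu,\omega\rangle .$$

The two summands are the even and the odd part of $F$, so both are bounded by $F^*$. The odd part shows that $|\nu|$ and $|\mu-\mu_0|$ are $O^*(F^*)$. So is $|\nu|^2$, because $|\nu|=O^*(1)$.

By the even part, all eigenvalues of $U^TU$ lie within $F^*/t$ of $(t'-|\nu|^2)/t$. Their product is 1, so the number 1 lies in the same interval. Thus $|t'-t|$ and $\|U^TU-\mathrm{Id}\|$ are $O^*(F^*)$.

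The matrix $U$ is the Cholesky factor of $U^TU$, and therefore $\|U-\mathrm{Id}\|=O(\|U^TU-\mathrm{Id}\|)$. Near the identity this holds because the factorization is smooth, and elsewhere because $\|U\|^2=\|U^TU\|$. Hence $|\xi-\xi_0|=O^*(F^*)$.

It remains to bound the measure by $O((\beta/F^*)^{1/4})$, and we may assume $\beta<F^*$. Take a great circle through a point $\omega_0$ with $|F(\omega_0)|=F^*$. On it $F$ is a trigonometric polynomial of degree at most two in the angle $\phi$. So $|F|$ is a constant times a product of at most four factors $|e^{i\phi}-\zeta_j|$ with $\zeta_j\in\mathbb C$. Each factor satisfies

$$(1+|\zeta_j|)\,\Big|\sin\frac{\phi-\arg\zeta_j}2\Big|\ \le\ |e^{i\phi}-\zeta_j|\ \le\ 1+|\zeta_j| .$$

Consequently $|F|\le\beta$ forces one of the sines to be at most $(\beta/F^*)^{1/4}$ in absolute value. Such angles have measure $O((\beta/F^*)^{1/4})$. Now integrate in polar coordinates about $\omega_0$, where the weight $\sin^{d-2}\phi$ is at most 1. $\square$

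### 4.3 Turning a Near Winner into the Winner

**Lemma 4.7 (Isolation Lemma)** *For regular points, (7) holds for every cell $(Q,t)$ with $m\ge W/2$.*

**Proof.** Put $\xi_0=(\theta_Q,t)$, $\theta_Q=(\mu_0,A_0)$ and $\tau=\sqrt t$. We use the coordinates

$$x=\mu_0+(\tau+u)A_0^{-1}\omega,\qquad|\omega|=1,$$

in which $u=0$ is the surface of $E(\xi_0)$. Let $s=Wr\le1/W$, and let $Z'=\{|u|\le s\}$. Then $Z\subset Z'\subset K$. So the expected number $M$ of points in $Z'$ satisfies $M\ge m\ge W/2$. Put

$$a=\frac{s}{\Lambda\sqrt M},\qquad\psi(y)=\begin{cases}y(1-y^2)^2&|y|\le1,\\0&|y|>1.\end{cases}$$

The function $\psi$ is odd and continuously differentiable, with $|\psi|,|\psi'|\le1$. Define $T$ by $(u,\omega)\mapsto(u+a\psi(u/s),\,\omega)$ on $Z'$, and as the identity elsewhere. This is a $C^1$ diffeomorphism of $\mathbb R^d$ that maps $Z'$ onto itself. It pushes points away from the surface of $E(\xi_0)$, by a distance $O^*(a)$. It depends on the cell and the densities, but not on the sample.

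*Step 1: the likelihood hardly changes.* Let

$$\ell_i(x)=\frac{p_i(Tx)\,\det T'(x)}{p_i(x)}.$$

We claim that, except with negligible probability,

$$\prod_i\ell_i(x_i)\ge\tfrac12. \tag{8}$$

Outside $Z'$ we have $\ell_i=1$. On $Z'$,

$$\det T'=\Big(1+\frac as\psi'(u/s)\Big)\Big(1+\frac{a\psi(u/s)}{\tau+u}\Big)^{d-1}=1+O(a/s).$$

By (R2) the function $\log(p_i+e^{-\Lambda})$ is $\Lambda$-Lipschitz. Hence

$$|p_i(Tx)-p_i(x)|=O^*(a)\,\big(p_i(x)+e^{-\Lambda}\big).$$

Let $L_i=\{x\in Z':p_i(x)<e^{-\Lambda}\}$. The probability that $x_i\in L_i$ for some $i$ is negligible. Put $w_i=\ell_i(x_i)-1$ if $x_i\in Z'\setminus L_i$, and $w_i=0$ otherwise. Since $1/s\ge W$, the two estimates above give

$$|w_i|=O(a/s)=O\big(1/(\Lambda\sqrt M)\big),\qquad\sum_i\mathbb Ew_i^2=O(\Lambda^{-2}).$$

The function $p_i(Tx)\det T'(x)-p_i(x)$ has integral zero over $Z'$, and it is $O(e^{-\Lambda})$ on $L_i$. So $\sum_i\mathbb Ew_i=o(1)$.

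By Bernstein's inequality, $\sum_iw_i\ge-1/10$ except with probability $\exp(-\Omega(\Lambda^2))$. Except with probability $e^{-M/3}$, at most $2M$ points lie in $Z'$, and then $\sum_iw_i^2=O(\Lambda^{-2})$. Now (8) follows from $\log(1+w)\ge w-w^2$ for $|w|\le1/2$.

*Step 2: the expected effect on the objective.* For $\xi\in\Xi$ put

$$\delta_\xi(x)=f_\xi^+(Tx)-f_\xi^+(x),\qquad\Delta(\xi)=\sum_i\delta_\xi(x_i).$$

Applying $T$ to all points changes $\Phi$ into $\Phi-\Delta$. The function $\delta_\xi$ vanishes outside $Z'$, and $|\delta_\xi|=O^*(a)$.

In computing expectations over $Z'$ we replace each $p_i$ by $p_i+e^{-\Lambda}$. This changes $M$ by $o(1)$ and $\mathbb E\Delta(\xi)$ by $o(a)$, which is below all error terms that follow. The resulting intensity with respect to $du\,d\omega$ is

$$\lambda(u,\omega)=(\tau+u)^{d-1}\sum_i\big(p_i(x)+e^{-\Lambda}\big).$$

Its logarithm is $O^*(1)$-Lipschitz. With $\lambda_0(\omega)=\lambda(0,\omega)$ we obtain

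$$\lambda(u,\omega)=\lambda_0(\omega)\big(1+O^*(s)\big),\qquad M=(2+o(1))\,s\!\int\!\lambda_0,\qquad\max\lambda_0=O^*(M/s). \tag{9}$$

The last estimate holds because $\lambda_0$ is at least half its maximum on a spherical cap of radius $\Lambda^{-O(1)}$.

*At $\xi_0$.* Here $f_{\xi_0}=\tau^2-(\tau+u)^2$. So $\delta_{\xi_0}=0$ for $u\ge0$, and $\delta_{\xi_0}\ge\tau a|\psi(u/s)|$ for $u<0$. Since $\int_0^1\psi=1/6$, we get

$$\Gamma:=\mathbb E\Delta(\xi_0)\ge\tau aM/13.$$

Any quantity of the form $O^*(W^{-1/4})\,aM$ is therefore $o(\Gamma)$. Also $aM\ge Wr\sqrt m/\Lambda$, so

$$4r\sqrt{Wm}=o(\Gamma). \tag{10}$$

*Near $\xi_0$.* Let $|\xi-\xi_0|\le\kappa$, where $\kappa=O^*(r+a)$. On $Z'$ the function $f_\xi-f_{\xi_0}$ and its derivative in $u$ are $O^*(\kappa)$, while $|f_{\xi_0}|\ge\tau|u|$.

Outside a layer $|u|=O^*(\kappa)$, the four numbers $f_\xi(x)$, $f_\xi(Tx)$, $f_{\xi_0}(x)$ and $f_{\xi_0}(Tx)$ thus have the same sign. There $|\delta_\xi-\delta_{\xi_0}|=O^*(\kappa a)$. By (9) the layer contains $O^*(\kappa/s)M$ points in expectation. Since $\kappa/s=O^*(W^{-1/2})$, it follows that

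$$\mathbb E\Delta(\xi)=\Gamma+O^*(W^{-1/2})\,aM=(1+o(1))\,\Gamma.$$

*Far from $\xi_0$.* Let $|\xi-\xi_0|>W^2r=Ws$. Call a direction $\omega$ *critical* if $f_\xi(u,\omega)=0$ for some $|u|\le s$. A critical direction has $|f_\xi(0,\omega)|=O^*(s)$. By Lemma 4.6 the critical directions have measure $O^*(W^{-1/4})$. By (9) they contribute $O^*(W^{-1/4})\,aM$ to $\mathbb E\Delta(\xi)$.

In any other direction $f_\xi$ has constant sign for $|u|\le s$. If the sign is negative, then $\delta_\xi=0$. If it is positive, then

$$\delta_\xi(u,\omega)=a\,\psi(u/s)\,\partial_uf_\xi(0,\omega)+O^*(as).$$

The first term is odd in $u$, so it integrates to zero against $\lambda_0(\omega)\,du$. By (9) these directions contribute $O^*(s)\,aM$ in total. Hence $\mathbb E\Delta(\xi)=o(\Gamma)$.

*Step 3: the actual effect.* By Lemma 4.4, except with negligible probability,

$$\sup_{\xi\in\Xi}|\Delta(\xi)-\mathbb E\Delta(\xi)|=O^*(a\sqrt M)=O^*(W^{-1/2})\,aM=o(\Gamma).$$

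In that case all $\xi\in\Xi$ satisfy

$$\Delta(\xi)\ge\tfrac34\Gamma\ \text{ if }|\xi-\xi_0|\le\kappa,\qquad\quad\Delta(\xi)\le\tfrac14\Gamma\ \text{ if }|\xi-\xi_0|>W^2r. \tag{11}$$

*Step 4: the new optimum.* Let $\mathcal A'$ be the set of samples in $\mathcal A(Q,t)$ that satisfy (8) and (11). Take such a sample. Let $G_T$ and $\hat t_T$ refer to the moved points $Tx_1,\dots,Tx_N$. Only points of $K$ move, and they move by $O^*(a)$. So $|\hat t_T-\hat t|=O^*(a)$ on $\Theta$.

Let $\theta_1$ minimize $G$ on $Q$, and put $\xi_1=(\theta_1,\hat t_T(\theta_1))$. Since $t_Q=t$, we have $|\xi_1-\xi_0|=O^*(r+a)$. This bound does not depend on the sample, and it is our choice of $\kappa$. By Lemma 2.1(a), (10) and (11),

$$G_T(\theta_1)=\Phi(\xi_1)-\Delta(\xi_1)\le G(\theta_1)-\tfrac34\Gamma<G^*-\tfrac12\Gamma .$$

Now let $\theta\in\Theta$ be such that $\xi=(\theta,\hat t(\theta))$ has distance more than $W^2r$ from $\xi_0$. Then

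$$G_T(\theta)\ge\Phi(\xi)-\Delta(\xi)\ge G^*-\tfrac14\Gamma .$$

Such a $\theta$ does not minimize $G_T$. Every minimizer $\theta$ therefore satisfies

$$|(\theta,\hat t_T(\theta))-\xi_0|\le W^2r+O^*(a)\le2W^2r .$$

Thus the moved sample belongs to $\mathcal B(Q,t)$.

Finally, a change of variables and (8) give

$$\Pr\mathcal B(Q,t)\ \ge\ \int_{\mathcal A'}\prod_ip_i(Tx_i)\det T'(x_i)\,dx_1\cdots dx_N\ \ge\ \tfrac12\Pr\mathcal A'.$$

The set $\mathcal A(Q,t)\setminus\mathcal A'$ has negligible probability, so (7) follows. $\square$

The proof of Theorem 4.2 is now complete.

## 5 A Variant That Never Errs

The tolerance (6) relies on random cancellation among the points of a shell. The *safe variant* of the algorithm uses instead

$$e_Q=rn\big\lceil\sqrt W\big\rceil .$$

Theorem 3.1 holds unchanged. For a bounded positive density $p$ and $\alpha\in[1/2,1)$, define the population versions of $\Phi$ and $G$ by

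$$\Phi_0(\theta,t)=\alpha t-\int(t-q_\theta)^+p,\qquad G_0(\theta)=\max_t\Phi_0(\theta,t).$$

The maximum is attained only at the $\alpha$-quantile $t_0(\theta)$ of $q_\theta$. If $p\in C^{D+1}$, then $\Phi_0$ (for $t>0$), $t_0$ and $G_0$ are twice continuously differentiable. This follows from the substitution in Lemma 4.5 and the implicit function theorem.

**Definition 5.1** *The density $p$ is* nondegenerate *for $\alpha$ if $G_0$ has finitely many global minimizers and its Hessian is positive definite at each of them.*

**Theorem 5.2** *Fix $d\ge2$.*

*(a) The safe variant outputs an optimal subset for every input in general position.*

*(b) Let the points be an i.i.d. sample from a fixed positive density $p$ that satisfies (R1) and (R2) for all large $N$. Let $h=\alpha N+O(1)$ with $\alpha\in[1/2,1)$, and let $p$ be nondegenerate for $\alpha$. Then the expected running time is $O(d^2N)+O(N^{1-1/(4d)})$, where the second constant depends on the model.*

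**Proof.** (a) We may assume that the sample is spread. On $Q\times I$ we have

$$\Phi=ht'-\sum_i(\chi f_\xi)(x_i)-\sum_i(1_Zf_\xi^+)(x_i).$$

The first two terms have derivatives $O^*(N)$. The last one is at most $4Jrn$ by (4). The Taylor argument of Lemma 4.5 gives $|\Phi-P|=O^*(rn)$ for every non-terminal cube. All these cubes are therefore accurate, and Theorem 3.1(a) applies.

(b) The points are regular for large $N$. We discard events of negligible probability without further mention. As in Theorem 4.2, statements (i) and (ii) hold and the exhaustive algorithm is not called.

The sublevel sets of $G_0$ are compact. Indeed, $G_0(\theta)$ is the integral of $q_\theta p$ over $\{q_\theta\le t_0(\theta)\}$. So $G_0(\theta)\le y$ implies that $E(\theta,2y/\alpha)$ has probability at least $\alpha/2$. This ellipsoid has bounded volume, and it meets a fixed ball in a set whose volume is bounded below. Hence its semi-axes are bounded below and above, and its center is bounded.

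By Lemma 4.4, $\Phi/N-\Phi_0=o(1)$ uniformly on $\Xi$. For $\theta\in\Theta$ and large $N$, both $\hat t(\theta)$ and $t_0(\theta)$ lie in $[1/R',R']$. Therefore $G/N-G_0=o(1)$ uniformly on $\Theta$. By concavity in $t$, also $\hat t-t_0=o(1)$ uniformly on compact sets.

Fix a side $r>1/N$. Then $n=O^*(Nr)$ for all cubes of this side. By Theorem 3.1(a), each of them that is split contains a parameter $\theta$ with

$$G(\theta)-G^*=O^*(\sqrt W\,Nr^2). \tag{12}$$

The right side is $o(N)$. So $\theta$ lies within $o(1)$ of a global minimizer $\theta^\circ$ of $G_0$.

Suppose that two such parameters $\theta',\theta''$ near the same $\theta^\circ$ have distance $\rho\ge Wr$. Let $\bar\theta$ be their midpoint, and put

$$\xi=(\bar\theta,\hat t(\bar\theta)),\qquad z=\tfrac12(\theta'-\theta''),\qquad\zeta=\big(z,\ \langle\nabla t_0(\theta^\circ),z\rangle\big).$$

By Lemma 2.1(a),

$$G(\theta')+G(\theta'')-2G(\bar\theta)\ \ge\ \Phi(\xi+\zeta)+\Phi(\xi-\zeta)-2\Phi(\xi). \tag{13}$$

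At $(\theta^\circ,t_0(\theta^\circ))$ we have $\partial_t\Phi_0=0$. The second derivative of $\Phi_0$ in direction $\zeta$ at this point therefore equals that of $G_0$ in direction $z$. By nondegeneracy and continuity, the second difference of $N\Phi_0$ corresponding to the right side of (13) is $\Omega(N\rho^2)$.

The function $f^+_{\xi+\zeta}+f^+_{\xi-\zeta}-2f^+_\xi$ is $O^*(\rho)$ everywhere. It is $O^*(\rho^2)$ outside a shell of probability $O^*(\rho)$. Apply Lemma 4.4 to these functions, once for each dyadic range of $\rho$. Uniformly in $\xi$ and $\zeta$, the second differences of $\Phi$ and $N\Phi_0$ differ by $O^*(\sqrt{N\rho^3}+\rho)$. This is $o(N\rho^2)$, because $N\rho\ge W$.

So the right side of (13) is $\Omega(NW^2r^2)$. By (12) the left side is at most $O^*(\sqrt W\,Nr^2)$, a contradiction. Hence only $O(W^{v-1})$ cubes of each side are split, and Theorem 3.1(b) gives the claim. $\square$

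The next lemma shows that part (b) covers the normal and $t$-distributions. Uniqueness of the minimizer for such densities is due to Butler, Davies and Jhun [3].

**Lemma 5.3** *Let $p\in C^{D+1}$ be an affine image of a density $\varphi(|x|)$ with $\varphi'<0$ on $(0,\infty)$. Then $p$ is nondegenerate for every $\alpha\in[1/2,1)$.*

**Proof.** An affine map acts on the parameters by a diffeomorphism and multiplies $G_0$ by a constant. So we may assume $p(x)=\varphi(|x|)$. Put $\theta^\circ=(0,\mathrm{Id})$ and $\tau^2=t_0(\theta^\circ)$, and let $B_u$ be the ball of radius $u$ about the origin. Writing $(\tau^2-q_\theta)^+$ and $p$ as integrals of indicator functions gives

$$G_0(\theta)-G_0(\theta^\circ)\ge\Phi_0(\theta,\tau^2)-\Phi_0(\theta^\circ,\tau^2)=\int_0^\tau\!\!\int_0^\infty2u\,|\varphi'(y)|\,H(u,y)\,dy\,du,$$

where

$$H(u,y)=\operatorname{vol}(B_u\cap B_y)-\operatorname{vol}\big(E(\theta,u^2)\cap B_y\big)\ge0 .$$

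For $\theta\ne\theta^\circ$ and $u>0$ we have $H(u,u)>0$. Thus $\theta^\circ$ is the only minimizer.

Let $\rho=|\theta-\theta^\circ|$ be small, and let $u\in[\tau/2,\tau]$. The radial function of $E(\theta,u^2)$ is

$$u+\langle\mu,\omega\rangle-u\langle\omega,(A-\mathrm{Id})\omega\rangle+O(\rho^2).$$

Its first-order part is an injective linear function of $(\mu,A-\mathrm{Id})$, because $A$ is triangular. The symmetric difference of $E(\theta,u^2)$ and $B_u$ thus has volume $\Omega(\rho)$. The two bodies have equal volume, so $H(u,u)=\Omega(\rho)$.

Since $H$ is locally Lipschitz in $y$, we get $H(u,y)=\Omega(\rho)$ on an interval of values $y$ of length $\Omega(\rho)$. The integral is therefore $\Omega(\rho^2)$, and the Hessian is positive definite. $\square$

## 6 Summary

In every fixed dimension $d\ge2$, the exact MCD of regular random data can be found with probability $1-\exp(-N^{\Omega(1)})$ in expected time $O(d^2N)+o(N)$. This includes the smoothed model with inverse polynomial noise $\sigma\ge N^{-c}$. The algorithm makes two passes over the data and, in expectation, a sublinear amount of further work. For nondegenerate smooth populations the same time suffices with no possibility of error.

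The results are asymptotic. The interpolation degree and the quantifier elimination make the constants enormous, and we make no claim about practical running times. The outliers may be placed anywhere, but they must carry noise like the other points.

We do not know whether the error probability in Theorem 4.2 can be removed without a nondegeneracy assumption. It would also be of interest to prove an Isolation Lemma for the minimum volume ellipsoid, whose objective is the order statistic $\hat t$ itself.

## A Appendix

| Symbol | Meaning |
|---|---|
| $v$ | $d(d+3)/2$ |
| $D$ | interpolation degree, $10dv$ |
| $W$ | about $N^{1/D}$; largest shell count of a terminal cube |
| $\Lambda$ | about $N^\eta$; regularity bound, whose powers $O^*$ hides |
| $b$ | about $N^{-1/(2d)}$; side of a box |
| $R,R',J$ | bounds for $\theta$, for $t$ and for the Lipschitz constant in (3), all $O^*(1)$ |
| $r$ | side of a cube, between $1/(2N)$ and $W^{-2}$ |
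| $n,\ m$ | actual and expected number of points in the shell $Z$ |
| $s,\ M$ | half-width $Wr$ of $Z'$ and expected number of points in it |
| $a$ | amplitude of the map $T$, $s/(\Lambda\sqrt M)$ |

Table 1: The main quantities.
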